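\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Excess-Loss Dichotomy for Coefficient Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dirichlet-Sinkhorn Constant Averaging (DSCA) fits a symbolic expression on
several covariate-shifted partitions of a sample and scores it at the mean of
the fitted coefficients. Billa, Guidetti, and Mandreoli showed that the loss
this adds to a pooled fit obeys a dichotomy. For a correct, identifiable
expression it is zero in the population and $O_p(N^{-1})$ in a sample of size
$N$. For a misspecified one it lies within $O_p(N^{-1/2})$ of a population
value, which is positive unless the local optima average to the pooled optimum.
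Their derivation treats the two regimes separately and imports the convergence
rate and the asymptotic linear expansion of M-estimators.

We give a short direct proof. One comparison of loss values and one telescoping
identity yield both rates together, with no estimating equations, inverse
Hessians, or expansions of estimators. The proof also gives the fast rate for
misspecified expressions with zero population excess, and it applies to inexact
calibration.
\end{abstract}

\section{Introduction}
Symbolic regression ranks candidate formulas after fitting their numerical
coefficients, so a change in the fitting rule can change which formulas survive.
Billa, Guidetti, and Mandreoli \cite{billa} use this to steer the search. Their
method, DSCA, splits the data into $K$ equal parts with different covariate
distributions, fits the candidate on each, and evaluates it at the average of
the $K$ coefficient vectors.

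Their main theoretical result describes the excess of this score over that of
the pooled fit. It consists of a population statement, their Proposition~1, and
a finite-sample dichotomy between the rates $N^{-1}$ and $N^{-1/2}$. Most of the
work lies in the dichotomy, and it is delegated to M-estimation theory. The slow
rate is deduced from root-$N$ consistency of the local fits. The fast rate is
deduced by writing each of the $K+1$ fits as an inverse Hessian times a score,
subtracting these representations, and expanding the loss about the pooled fit.

We observe that the representations are unnecessary. It suffices to know how far
each local fit is from its limit and how much loss the pooled fit saves over its
limit. Both quantities can be read from one inequality, which says that a fit
does at least as well on its own data as the population optimum does.

\subsection{Our Contributions}
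\begin{itemize}
\item \textbf{One argument for both regimes.} We prove the whole result,
Theorem~\ref{thm:main}, from Taylor's formula and the usual regularity
conditions. Consistency and the root-$N$ rate are derived along the way. We use
no result of \cite{billa} and no limit theorem for estimators.

\item \textbf{A slightly stronger conclusion.} The finite-sample argument never
uses correct specification or stationarity of the fits. It therefore gives the
rate $N^{-1}$ whenever the population excess is zero, and it tolerates an
optimizer that stops short of the minimum.

\item \textbf{The companion results.} For completeness, we also derive the
quadratic formula and the homogeneous-limit rate of \cite{billa}. The latter no
longer needs their hypothesis that Sinkhorn balancing is smooth.
\end{itemize}

The simplification we claim is in the finite-sample argument. For the population
statement we give the classical one-line proof, which is not ours.

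Section~\ref{sec:related} discusses earlier work,
Section~\ref{sec:method} states the results, and Section~\ref{sec:concl}
concludes. Appendix~\ref{app:main} contains the entire proof of the theorem.
Appendix~\ref{app:more} contains the complements and two examples.

\section{Related Work}\label{sec:related}
\subsection{Specification and Covariate Reweighting}
That a correct regression model keeps its optimum when the covariates are
reweighted has long been known. White based a specification test on this fact
\cite{white}, and Shimodaira studied its failure under misspecification
\cite{shimodaira}. Buja et al.\ take the invariance as the definition of correct
specification and note that it follows from pointwise minimization
\cite{buja}. In \cite{billa} it is proved by factorizing the reweighted law and
splitting the risk into an entropy and a divergence, and is then extended to
squared error. We keep only the orthogonality behind that last step.

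\subsection{Averaging of Local Estimators}
Zhang et al.\ bounded the mean squared error of averaged fits on homogeneous
partitions \cite{zhang}. Liu and Ihler \cite{liu} and Rosenblatt and Nadler
\cite{rosenblatt} compared averaged and pooled fits through asymptotic
expansions. Gu and Chen did so for heterogeneous blocks that share a parameter
\cite{gu}, which is the setting closest to the correctly specified regime here.
Such expansions give limit laws and exact constants, and the dichotomy asks for
neither. On the deterministic side, Gasanov et al.\ bounded the suboptimality of
a one-shot average by the dispersion of the local optima \cite{flix}.

\subsection{Rates From Comparisons of Loss Values}
Deriving a rate from quadratic growth and the defining inequality of a minimizer
is a standard device \cite{vdv,vdl}. Our form of it follows Sherman
\cite{sherman}. The pattern of two rates, with the faster one appearing when two
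population limits coincide, is familiar from Vuong's analysis of likelihood
ratios \cite{vuong}. What we add is the observation that this device, with
identity \eqref{eq:telescope} below, proves the whole DSCA dichotomy.

\section{Methodology}\label{sec:method}
\subsection{Environments, Local Fits, and Averaging}
Let $Z=(X,Y)$ have law $P$, with $\E Y^2<\infty$. A candidate is a function
$f(x,\theta)$ with $\theta$ in a convex set $\Theta\subseteq\mathbb R^p$, and its
loss is $\ell(Z,\theta)=(Y-f(X,\theta))^2$.

DSCA sends an observation to environment $k\in\{1,\dots,K\}$ with a probability
$\pi_k(g(X))$ that depends on a covariate score $g$ and has mean $1/K$. Thus
environment $k$ has law $dP_k=w_k\,dP$, where
\begin{equation}
w_k:=K\pi_k(g(X))\in[0,K],\qquad \frac1K\sum_{k=1}^K w_k=1.
\end{equation}
Its risk is $\Lambda_k(\theta):=\E[w_k\,\ell(Z,\theta)]$. The optimization sample
has size $N$ and is split into $K$ partitions of size $n=N/K$, with $K$ fixed.
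The mean loss on partition $k$ is $L_k$.

We give the pooled problem the index $0$. Hence $w_0=1$, and $L_0$ and
$\Lambda_0=\Lambda$ are the averages of the $K$ local losses and risks. For
$0\le k\le K$, let $\hat\theta_k$ minimize $L_k$ and let $\theta_k^*$ minimize
$\Lambda_k$. Write $\theta^*=\theta_0^*$ and
\begin{equation}
\bar\theta:=\frac1K\sum_{k=1}^K\hat\theta_k,\qquad
\bar\theta^*:=\frac1K\sum_{k=1}^K\theta_k^*.
\end{equation}
The empirical and population excess losses are
\begin{equation}
\Delta_N:=L_0(\bar\theta)-L_0(\hat\theta_0),\quad
\Delta:=\Lambda(\bar\theta^*)-\Lambda(\theta^*).
\end{equation}

\subsection{Theoretical Analysis of the Excess Loss}
\subsubsection{Regularity conditions}
The finite-sample claims of \cite{billa} assume smooth risks and standard
M-estimation conditions for the partition design, which are not listed there. We
spell them out in the textbook form, as in
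\cite[Theorems 2.1 and 3.1]{newey}. Let
\[
R_k:=L_k-\Lambda_k
\]
be the sampling error. Let $U\subseteq\Theta$ be an open subset of $\mathbb R^p$
that contains $\theta_0^*,\dots,\theta_K^*,\bar\theta^*$ and on which all $L_k$
and $\Lambda_k$ are $C^2$. For $0\le k\le K$ we assume the following.
\begin{itemize}
\item[(C1)] \emph{Identification.} $\nabla^2\Lambda_k(\theta_k^*)\succ0$, and
the infimum of $\Lambda_k$ outside any neighborhood of $\theta_k^*$ exceeds
$\Lambda_k(\theta_k^*)$.
\item[(C2)] \emph{Laws of large numbers.} $\sup_\Theta|R_k|$ and
$\sup_U\|\nabla^2R_k\|$ are $o_p(1)$.
\item[(C3)] \emph{Fluctuations at fixed points.} $\nabla R_k(\theta_k^*)$,
$\nabla R_0(\bar\theta^*)$, and $R_0(\bar\theta^*)-R_0(\theta^*)$ are
$O_p(N^{-1/2})$.
\end{itemize}
None of these conditions involves an estimator or requires independence.
Appendix~\ref{app:more} checks them for independent draws from the $P_k$, and
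shows that the nonsingular Hessian in (C1) cannot be dropped.

\subsubsection{Population and finite-sample behavior}
The candidate is \emph{correctly specified} at $\theta^\circ$ if
$f(X,\theta^\circ)=\E[Y\mid X]$ almost surely. The value $\theta^\circ$ is
\emph{identifiable} if no other $\theta$ satisfies
$f(X,\theta)=f(X,\theta^\circ)$ almost surely.

\begin{theorem}[Excess-loss dichotomy]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that the candidate is correctly specified at an identifiable
$\theta^\circ$ and that every $w_k$ is almost surely positive. Then
$\theta^\circ$ is the unique minimizer of each of
$\Lambda_0,\dots,\Lambda_K$, and $\Delta=0$.
\item[(ii)] For any candidate satisfying (C1)--(C3), $\Delta>0$ if and only if
$\bar\theta^*\ne\theta^*$, and
\begin{equation}\label{eq:dichotomy}
\Delta_N=
\begin{cases}
O_p(N^{-1}), & \text{if }\Delta=0,\\
\Delta+O_p(N^{-1/2}), & \text{if }\Delta>0.
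\end{cases}
\end{equation}
\end{itemize}
\end{theorem}

Part (i) is Proposition~1 of \cite{billa}. It places correct candidates in the
first line of \eqref{eq:dichotomy}, so the two parts together give the dichotomy
of \cite{billa}. The first line also covers misspecified candidates with
$\Delta=0$, for which only the rate $N^{-1/2}$ is stated there.

\subsubsection{The role of heterogeneity}
Two further results of \cite{billa} describe the size of $\Delta$. They play no
part in the proof of Theorem~\ref{thm:main}.

In the Dirichlet-Sinkhorn design, the score $g$ defines $S$ equally likely
strata. An $S\times K$ matrix $M$ is drawn with
$\mathrm{Dirichlet}(\alpha\mathbf 1_K)$ rows. Its rows and columns are multiplied
by positive factors to give a matrix $B$ with row sums $1$ and column sums
$S/K$. On stratum $s$, $w_k=KB_{sk}$.

\begin{proposition}[Size of the population excess]\label{prop:size}
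\leavevmode
\begin{itemize}
\item[(a)] Let $\Lambda_1,\dots,\Lambda_K$ be quadratic on $\Theta=\mathbb R^p$,
with Hessians $H_k\succ0$ of mean $\bar H$. Then
$\Delta=\frac12v^\top\bar H^{-1}v$, where
\[
v=\frac1K\sum_{k=1}^K(H_k-\bar H)(\theta_k^*-\bar\theta^*).
\]
\item[(b)] Let $\Lambda$ satisfy (C1). On a ball about $\theta^*$, let
$\nabla^2\Lambda$ be Lipschitz and let $\ell(Z,\cdot)$ be $C^2$, with both
derivatives bounded by an integrable function of $Z$. Then $\Delta=O(r^4)$ as
$r:=\max_k\|w_k-1\|_\infty\to0$. In the Dirichlet-Sinkhorn design with $S$ and
$K$ fixed, $\Delta=O_p((K\alpha+1)^{-2})$ as $\alpha\to\infty$, where the
probability refers to the draw of $M$.
\end{itemize}
\end{proposition}

\subsubsection{Inexact calibration and other losses}
The only property of the fits used in part (ii) of the theorem is
\begin{equation}\label{eq:better}
L_k(\hat\theta_k)\le L_k(\theta_k^*),\qquad 0\le k\le K.
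\end{equation}
Hence \eqref{eq:dichotomy} holds for the output of any optimizer that reaches
this level, stationary or not. Such outputs need not obey the linear expansion
used in \cite{billa}, as the choice $\hat\theta_k=\theta_k^*$ shows. The form of
$\ell$ is not used in part (ii) either.

\section{Conclusions}\label{sec:concl}
The two rates for the DSCA excess loss come from a single identity. Up to
$O_p(N^{-1})$, the difference $\Delta_N-\Delta$ is the sum of two terms. One is
proportional to the slope of the pooled risk at $\bar\theta^*$, and the other is
the difference between the sampling errors at $\bar\theta^*$ and $\theta^*$. Both
disappear when these two points coincide, and correct specification is one way
of making them coincide.

The argument concerns regular models. The second example in
Appendix~\ref{app:more} shows that a correct but singular expression can have an
excess of order $N^{-2/3}$. We leave open which rates occur for singular
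expressions in general.

\appendices

\section{Proof of the Excess-Loss Dichotomy}\label{app:main}

\emph{Correct specification.}
Put $\varepsilon=Y-f(X,\theta^\circ)$ and $h=f(X,\theta)-f(X,\theta^\circ)$.
Since $w_kh$ is a function of $X$ and $\E[\varepsilon\mid X]=0$,
\begin{equation}
\Lambda_k(\theta)=\E[w_k(\varepsilon-h)^2]
=\Lambda_k(\theta^\circ)+\E[w_kh^2].
\end{equation}
(If $\E[w_kh^2]$ is infinite, so are both sides.) As $w_k>0$, the last term
vanishes only if $h=0$ almost surely, that is, only at $\theta=\theta^\circ$.
Hence $\bar\theta^*=\theta^*=\theta^\circ$, which proves (i).

\medskip\emph{One comparison of losses.}
The first claim of (ii) holds because, by (C1), $\theta^*$ is the unique
minimizer of $\Lambda$. For the rates, let
$\delta=\max_k\sup_U\|\nabla^2R_k\|=o_p(1)$. Whenever the segment from $a$ to
$\theta$ lies in $U$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
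|R_k(\theta)-R_k(a)|\le\|\nabla R_k(a)\|\,\|\theta-a\|+\delta\|\theta-a\|^2.
\end{equation}
Fix $k\in\{0,\dots,K\}$, and put $t=\|\hat\theta_k-\theta_k^*\|$ and
$s=\|\nabla R_k(\theta_k^*)\|$. Inequality \eqref{eq:better} reads
\begin{equation}\label{eq:basic}
\Lambda_k(\hat\theta_k)-\Lambda_k(\theta_k^*)
\le R_k(\theta_k^*)-R_k(\hat\theta_k).
\end{equation}
The right side is $o_p(1)$ by (C2), so $t=o_p(1)$ by (C1). Consequently, with
probability tending to one, the left side is at least $ct^2$ for a constant
$c>0$, because the Hessian is positive definite, and the right side is at most
$st+ct^2/2$, by \eqref{eq:taylor}. On this event $t\le2s/c$, and both sides lie
in $[0,4s^2/c]$. Their difference is $L_k(\theta_k^*)-L_k(\hat\theta_k)$. By
(C3), therefore,
\begin{equation}\label{eq:rates}
\begin{aligned}
\hat\theta_k-\theta_k^*&=O_p(N^{-1/2}),\\
L_k(\theta_k^*)-L_k(\hat\theta_k)&=O_p(N^{-1}).
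\end{aligned}
\end{equation}
Averaging the first line gives $\bar\theta-\bar\theta^*=O_p(N^{-1/2})$.

\medskip\emph{Both rates at once.}
Since $L_0=\Lambda+R_0$,
\begin{equation}\label{eq:telescope}
\begin{aligned}
\Delta_N-\Delta
={}&[\Lambda(\bar\theta)-\Lambda(\bar\theta^*)]
+[R_0(\bar\theta^*)-R_0(\theta^*)]\\
&+[R_0(\bar\theta)-R_0(\bar\theta^*)]
+[L_0(\theta^*)-L_0(\hat\theta_0)].
\end{aligned}
\end{equation}
The third bracket is $O_p(N^{-1})$ by \eqref{eq:taylor} and (C3), and so is the
fourth by \eqref{eq:rates}. Taylor's formula in the first bracket leaves
\begin{equation}
\begin{aligned}
\Delta_N-\Delta
={}&\nabla\Lambda(\bar\theta^*)^\top(\bar\theta-\bar\theta^*)\\
&+[R_0(\bar\theta^*)-R_0(\theta^*)]+O_p(N^{-1}).
\end{aligned}
\end{equation}
The two explicit terms are always $O_p(N^{-1/2})$. If $\Delta=0$, then
$\bar\theta^*=\theta^*$ is an interior minimizer of $\Lambda$, and both terms are
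zero. This proves (ii).\hfill$\square$

\section{Complements and Examples}\label{app:more}

\emph{The conditions under independent sampling.}
Let partition $k$ consist of $n$ independent draws from $P_k$. Let $\Theta$ be
compact, and let each $\Lambda_k$, $0\le k\le K$, have a unique minimizer, with
positive definite Hessian. Suppose that $\ell(z,\cdot)$ is continuous on $\Theta$
and $C^2$ on a neighborhood of the closure of $U$, and that
\begin{gather*}
\sup_\Theta\ell,\qquad \sup_U\|\nabla\ell\|^2,\qquad
\sup_U\|\nabla^2\ell\|,\\
(\ell(Z,\bar\theta^*)-\ell(Z,\theta^*))^2
\end{gather*}
are $P$-integrable. They are then $P_k$-integrable, since $w_k\le K$. By
dominated convergence, $\Lambda_k$ is continuous on $\Theta$ and $C^2$ on $U$,
with derivatives taken under the expectation. Continuity, uniqueness, and
compactness give (C1).

Each quantity in (C3) is a centered mean of $n$ i.i.d.\ square-integrable terms,
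or an average of $K$ such means. Chebyshev's inequality gives (C3).

Condition (C2) is the uniform law of large numbers \cite[Lemma 2.4]{newey},
applied in each partition to $\ell$ and to the entries of $\nabla^2\ell$. That
law states that, if $\phi(z,\theta)$ is continuous in $\theta$ on a compact set
$T$ and $\sup_T|\phi(Z,\cdot)|$ is integrable, then the i.i.d.\ sample means of
$\phi$ converge in probability to their expectations, uniformly on $T$.

\medskip\emph{Quadratic risks: proof of Proposition~\ref{prop:size}(a).}
A quadratic $\Lambda$ with Hessian $\bar H\succ0$ exceeds its minimum by
$\frac12\nabla\Lambda^\top\bar H^{-1}\nabla\Lambda$ at every point. Here
\[
\nabla\Lambda(\bar\theta^*)=\frac1K\sum_{k=1}^KH_k(\bar\theta^*-\theta_k^*)=-v,
\]
because the vectors $\bar\theta^*-\theta_k^*$ sum to zero.\hfill$\square$

\medskip\emph{Homogeneous limit: proof of Proposition~\ref{prop:size}(b).}
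Since $\ell\ge0$, we have $(1-r)\Lambda\le\Lambda_k\le(1+r)\Lambda$. Hence
$(1-r)\Lambda(\theta_k^*)\le(1+r)\Lambda(\theta^*)$, and
$e_k:=\theta_k^*-\theta^*\to0$ by (C1).

Let $H=\nabla^2\Lambda(\theta^*)$, and let $A_k$ be the mean of
$\nabla^2\Lambda_k$ on the segment from $\theta^*$ to $\theta_k^*$. The first two
derivatives of $\Lambda_k-\Lambda$ are $O(r)$ on the given ball, so
\[
A_ke_k=-\nabla\Lambda_k(\theta^*)=O(r),\quad A_k-H=O(r+\|e_k\|).
\]
As $H\succ0$, both $e_k$ and $A_k-H$ are $O(r)$. The vectors $A_ke_k$ average to
$-\nabla\Lambda(\theta^*)=0$, whence
\begin{equation}
H(\bar\theta^*-\theta^*)=\frac1K\sum_{k=1}^K(H-A_k)e_k=O(r^2).
\end{equation}
This is the first-order cancellation identified in \cite{billa}, and it gives
$\Delta=O(\|\bar\theta^*-\theta^*\|^2)=O(r^4)$.

It remains to bound $r$ in the Dirichlet-Sinkhorn design. Row and column factors
cancel in cross-ratios, a fact exploited by Fienberg \cite{fienberg}; see
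\cite{soh} for a related stability bound. With
$\kappa=(\max M_{sk}/\min M_{sk})^2$, we therefore have
\[
\kappa^{-1}B_{sj}B_{ik}\le B_{sk}B_{ij}\le\kappa B_{sj}B_{ik}.
\]
Summing over $i$ and $j$ gives $\kappa^{-1}\le KB_{sk}\le\kappa$, so
$r\le\kappa-1$. Each $M_{sk}$ has mean $1/K$ and variance at most
$(K\alpha+1)^{-1}$. By Chebyshev's inequality,
$\kappa-1=O_p((K\alpha+1)^{-1/2})$.\hfill$\square$

\medskip\emph{Worked examples.}
Both examples have $K=2$ and independent sampling. In the first, $X$ is uniform
on $[-1,1]$, $Y=X^2$, and the environments are $|X|\le1/2$ and $|X|>1/2$. The
candidate $f(x,\theta)=\theta x$, $\theta\in[-1,1]$, is misspecified. By symmetry
every $\theta_k^*$ is zero, so $\Delta=0$ and Theorem~\ref{thm:main} gives
$\Delta_N=O_p(N^{-1})$. The fast rate thus does not certify that a candidate is
correct.

In the second, $X$ and $Y$ are independent standard normal variables,
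$w_1=w_2=1$, and
\[
f(x,(a,b))=a-b^2+b^3x,\qquad (a,b)\in[-1,1]^2.
\]
This candidate is correctly specified at the identifiable value $(0,0)$. Its risk
is $1+(a-b^2)^2+b^6$, and all our conditions hold except that the Hessian is
singular.

Let $u_k$ and $v_k$ be the least-squares intercept and slope on partition $k$.
Both are $O_p(n^{-1/2})$, and $\sqrt n(v_1,v_2)$ converges in law to a pair
$(\xi_1,\xi_2)$ of independent standard normals. With probability tending to
one, $\hat\theta_k=(u_k+v_k^{2/3},v_k^{1/3})$, with real cube roots. The line
$f(\cdot,\bar\theta)$ then has slope $O_p(n^{-1/2})$ and intercept
\[
\tfrac12(u_1+u_2)+\tfrac14\bigl(v_1^{1/3}-v_2^{1/3}\bigr)^2.
\]
The pooled least-squares line has both coefficients $O_p(n^{-1/2})$. With
probability tending to one it equals $f(\cdot,\hat\theta_0)$, and $\Delta_N$ is
the empirical mean squared difference of the two lines. Hence
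\begin{equation}
n^{2/3}\Delta_N\ \xrightarrow{\ d\ }\
\tfrac1{16}\bigl(\xi_1^{1/3}-\xi_2^{1/3}\bigr)^4,
\end{equation}
and the limit is almost surely positive. Identifiability alone therefore does not
give the rate $N^{-1}$.

\medskip\emph{Scope and limitations.}
As in \cite{billa}, the results concern one fixed candidate, a fixed score $g$,
and a fixed number of partitions. Part (ii) of Theorem~\ref{thm:main} holds for
every design that satisfies (C1)--(C3). We have checked these conditions for
independent draws from the environments. For strata cut at empirical quantiles
they remain hypotheses on the design, as the regularity conditions are in
\cite{billa}.

\end{document}
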